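# Finding the Best Dueler in n − 1 Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $n$ players whose unknown values are independent exponential random variables, where a player of value $v$ beats one of value $w$ with probability $v/(v+w)$. A knockout tournament chooses among them in $n-1$ games. We ask how likely we are to find the best player if those games are used as well as possible. The usual balanced bracket succeeds with probability $n^{-\beta+o(1)}$, where $\beta\approx0.2805$. The best knockout succeeds with probability of exact order $(n\ln n)^{-1/4}$, and a fixed unbalanced bracket attains this order. In contrast, the best policy with $n-1$ games succeeds with probability tending to one, and its error probability is asymptotic to $(\ln\ln n)^2/(4\ln n)$. We also find the order of the optimal error for every budget proportional to $n$. It is a staircase, which drops each time the number of games per player passes an integer.

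**Keywords:** best arm identification; dueling bandit; knockout tournament

**MSC:** 62L05; 62F07; 62J15

## 1. Introduction

Let players $1,\ldots,n$ have unknown values $V_1,\ldots,V_n$ that are independent exponentials with mean 1. Given the values, each game between $i$ and $j$ is independently won by $i$ with probability $V_i/(V_i+V_j)$. This is the Bayesian Bradley–Terry–Luce model of Zhang and Ross [1]. A policy uses past results, and possibly randomization, to select each pair. It eventually stops and names a player, and it is correct if that player has the largest value.

Zhang and Ross propose a Thompson sampling rule for this model, and knockout tournaments for a different one. A knockout with single-game matches uses $n-1$ games, just the number needed to be sure of the best player if there were no upsets. How well can one do with $n-1$ games in the Bayesian model, and is a knockout a good way to use them? We write $\delta^*(n,T)$ for the smallest error probability, averaged over the prior, among policies that never use more than $T$ games.

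The closest earlier work is that of Maurer [2]. He showed that no plan with $n-1$ games beats the knockouts throughout certain classes of win probabilities. He also showed that the balanced bracket is the best randomly seeded bracket when all players but the strongest are equal. Further results on knockouts are in [3,4]. For random values, including exponential ones, Chetrite, Diel and Lerasle [5] proved that a round robin, with $\binom n2$ games, finds the best player with probability tending to one. The adaptive rules of [6,7] have instance-dependent guarantees which, for typical exponential values, amount to order $n\ln(1/\delta)$ games for error $\delta$. These guarantees do not give a vanishing error with any linear budget. Sharp constants are known when the values are fixed and $\delta\to0$ [8], and prior-averaged error for ordinary bandits is studied in [9]. To our knowledge, the rates in Table 1 are new.

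**Table 1.** Probability of finding the best player in $n-1$ games.

| Policy | Probability of a correct choice | Result |
|---|---|---|
| Balanced bracket | $n^{-\beta+o(1)}$, $\beta\approx0.2805$ | Proposition 1 |
| Best knockout, fixed or adaptive | $\Theta\big((n\ln n)^{-1/4}\big)$ | Propositions 2 and 3 |
| Best policy | $1-(1+o(1))\dfrac{(\ln\ln n)^2}{4\ln n}$ | Corollary 1 |

In Section 2, we represent a player's losses by a Poisson process. This reduces bounds over all policies to statements about a single stopping time.

In Section 3, we study knockouts. We find the exponent of the balanced bracket, construct a bracket that does better by a power of $n$, and show that no knockout improves on it by more than a constant factor.

In Section 4, we allow all policies. We propose a rule based on winning runs and prove that it is asymptotically optimal for $n-1$ games. We also show, for integers $k\ge1$, that $\delta^*(n,\alpha n)$ has order $(\ln\ln n)^{2k}/(\ln n)^k$ when $\alpha=k$, and order $(\ln n)^{-k}$ when $k<\alpha<k+1$.

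Section 5 gives our conclusions.

## 2. Playing Time

Throughout, $L=\ln n$, $\ell=\ln\ln n$, and $n$ is large. A quantity is *negligible* if it is $O(L^{-a})$ for every $a$. Implied constants may depend on fixed parameters such as $k$, but never on the policy.

### 2.1. A Poisson Representation

We use the classical description of a game as a race between exponentials (see [10,11]). Give player $i$ a Poisson process with rate $1/V_i$, these processes being independent given the values. A player's clock runs only while it is playing. A game ends at the first event in either player's process, and the owner of that event loses. By lack of memory, this produces the required win probabilities. The policy observes only who wins.

Relabeling the players at random changes neither the error probability nor the distribution of the number of games. When proving bounds for all policies, we therefore assume that the policy treats the players symmetrically.

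Let $N(\cdot)$ be the process of player 1 and $\sigma$ its total playing time, so that $N(\sigma)$ is its number of losses. Let $H$ be the event that player 1 is named. Let $\mathcal G$ be generated by the values and processes of the other players and by the policy's randomization, and let $\mathcal F_t$ add to this the path of $N$ on $[0,t]$. Knowing $\mathcal F_t$ lets us run the policy until the clock of player 1 would pass $t$. Hence $\sigma$ is a stopping time and $H\in\mathcal F_\sigma$.

Write $P_v$ for conditional probability given $\mathcal G$ and $V_1=v$. At a finite stopping time $\tau$, the Poisson likelihood ratio is

$$\frac{dP_v}{dP_u}\Big|_{\mathcal F_\tau}=\Big(\frac uv\Big)^{N(\tau)}e^{\tau(1/u-1/v)}.\tag{1}$$

Let $M=\max_{j\ge2}V_j$ and $U=ne^{-M}$. Because $e^{-M}$ is the minimum of $n-1$ uniforms, $E[U]=1$, $E[U^2]\le2$, and $P(U<\theta)\le\theta$. Define

$$Q=P(\,\cdot\mid V_1>M),\qquad dR=U\,dP.$$

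By symmetry, the error probability is $Q(H^c)$. Both $Q$ and $R$ have density $U$ on $\mathcal G$, and under $R$ the value $V_1$ is exponential and independent of $\mathcal G$. Thus,

$$Q(A)=E_Q[P_{V_1}(A)],\qquad R(A)=\int_0^\infty e^{-u}E_Q[P_u(A)]\,du.\tag{2}$$

Under $Q$, the value $V_1$ is distributed as the maximum of $n$ exponentials, so for $x\ge0$,

$$Q(V_1>L+x)\le e^{-x},\qquad Q(V_1<L-x)\le\exp(-e^x).\tag{3}$$

In particular, $Q(|V_1-L|>\sqrt L)$ is negligible.

**Lemma 1.** *We have $R(H)\le3/n$. If the policy uses at most $T$ games, then $E_R[\min(N(\sigma),j)]\le(T+2j)/n$ for every $j\ge1$.*

**Proof.** Let $U^*=n\exp(-\max_iV_i)$. It has mean $n/(n+1)$ and equals $U$ when $V_1<M$. By symmetry, $R(V_1<M)=\frac{n-1}{n}E[U^*]$, so $R(V_1>M)\le2/n$. Exactly one player is named, and each game has exactly one loser. Hence symmetry also gives $E[U^*I_H]\le1/n$ and $E[U^*N(\sigma)]\le T/n$. Both claims follow by splitting according to whether $V_1<M$. □

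### 2.2. Games Against Fresh Opponents

Let $V$ and $W$ be exponentials with mean 1, and define

$$p(v)=E\Big[\frac v{v+W}\Big],\qquad h_a(t)=\int_0^\infty x^ae^{-x-t/x}\,dx.$$

**Lemma 2.** *Fix $a\ge0$. Uniformly in $t\ge0$,*

$$h_a(t)=\Theta\big((t+1)^{a/2+1/4}e^{-2\sqrt t}\big).$$

*Also, $1-p(v)\ge1/(v+2)$ and $E[(V+2)^ap(V)^t]\le e^2h_a(t)$.*

**Proof.** On $[0,1]$, the function $h_a$ is positive and continuous. For $t\ge1$, substituting $x=y\sqrt t$ gives

$$h_a(t)=t^{(a+1)/2}e^{-2\sqrt t}\int_0^\infty y^ae^{-\sqrt t\,(y-1)^2/y}\,dy,$$

and the integral is $\Theta(t^{-1/4})$ by Laplace's method. By the Cauchy–Schwarz inequality,

$$1-p(v)=E\Big[\frac W{v+W}\Big]\ge\frac{(E[W])^2}{E[W(v+W)]}=\frac1{v+2}.$$

Thus $p(v)^t\le e^{-t/(v+2)}$, and substituting $x=v+2$ gives the last claim. □

## 3. Knockout Tournaments

A *knockout* is a policy that pairs only undefeated players and names the last of them. It is a *bracket* if its tree of games is fixed in advance.

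### 3.1. The Balanced Bracket

Let $Z_j$ be the value of the winner of a balanced bracket with $2^j$ players, and let $g_i(v)=E[v/(v+Z_i)]$. To win, a player must beat the winners of independent brackets of sizes $1,2,\ldots,2^{j-1}$. Hence $Z_j$ has density

$$f_j(v)=e^{-v}\prod_{i=0}^{j-1}2g_i(v).\tag{4}$$

**Lemma 3.** *As $j\to\infty$, $Z_j/j$ converges in probability to $c=1-\ln2$.*

**Proof.** We first show that $Z_j$ is concentrated. Each $g_i$ is increasing and concave, with $g_i(0)=0$. For $j\ge1$, let $y=\sum_{i<j}g_i'/g_i$, so that $f_j'=(y-1)f_j$. Concavity and the Cauchy–Schwarz inequality give $y(v)\le j/v$ and $y'\le-y^2/j$. Since $f_j(0)=0$, there is a unique $a_j\in(0,j]$ with $y(a_j)=1$. Integrating $(1/y)'\ge1/j$ from $a_j$ yields

$$(v-a_j)(1-y(v))\ge\frac{(v-a_j)^2}{j+|v-a_j|}.$$

Integration by parts shows that the left side has integral 1 against $f_j$. With $a_0=0$, Markov's inequality now gives, for each $\epsilon>0$,

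$$\max_{i\le j}P(|Z_i-a_i|>\epsilon j)\to0.\tag{5}$$

Let $c_-$ and $c_+\le1$ be the lower and upper limits of $a_j/j$. Because $f_{i+1}/f_i$ is increasing, the $Z_i$ are stochastically increasing. If $z$ is the $0.9$ quantile of $Z_j$, it follows that $g_i(v)\ge0.81$ for $v\ge9z$ and $i<j$. Then (4) gives $1\ge e^{-9z}(1.62)^j$. Together with (5), this shows that $c_->0$.

The equation $y(a_j)=1$ can be written as

$$a_j=\sum_{i<j}\frac{E[a_jZ_i/(a_j+Z_i)^2]}{E[a_j/(a_j+Z_i)]}=\sum_{i<j}\frac{a_i}{a_i+a_j}+o(j).$$

The second equality uses (5) and $c_->0$: both integrands are bounded Lipschitz functions of $Z_i/a_j$, and the denominators are bounded away from zero. Take a subsequence along which $a_j/j\to c_+$. Since $a_i\le c_+i+o(j)$ uniformly in $i<j$, we obtain

$$c_+\le\int_0^1\frac x{1+x}\,dx=1-\ln2.$$

A subsequence along which $a_j/j\to c_-$ similarly gives $c_-\ge1-\ln2$. □

**Proposition 1.** *For $n=2^K$, the balanced bracket is correct with probability $n^{-\beta+o(1)}$, where*

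$$\beta=\frac1{\ln2}\Big(\frac{-\ln\ln2}{1-\ln2}-1\Big)\approx0.2805.$$

**Proof.** By (4) and Lemma 3, for fixed $x>0$,

$$f_K(xL)=n^{\phi(x)+o(1)},\qquad\phi(x)=1-x-\int_0^{1/\ln2}\ln(1+ct/x)\,dt.$$

The function $\phi$ is continuous, and $\phi(1)=-\beta$. Because $a_K/L\to c/\ln2<1/2$, the density $f_K$ decreases on $[L/2,\infty)$.

Fix $\epsilon\in(0,1/2)$. By (3), the largest value lies in $[(1-\epsilon)L,2L]$ except with probability $O(1/n)$. So the success probability is at most $2Lf_K((1-\epsilon)L)+O(1/n)$.

For a lower bound, require the winner's value $v$ to lie in $[(1+\epsilon)L-1,(1+\epsilon)L]$ and all other values to be below $v$. The second requirement lowers each $g_i(v)$ in (4) by at most $ne^{-v}=O(n^{-\epsilon})$, whereas $g_i(v)\ge1/2-o(1)$. So the success probability is at least $(1-o(1))f_K((1+\epsilon)L)$. Now let $\epsilon\to0$. □

### 3.2. A Gauntlet Bracket

Lemma 3 shows that the best player meets strong opponents in the late rounds of a balanced bracket. We can remove most of them by making every survivor face many ordinary players. Let

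$$t^*=\tfrac14\big(L+\tfrac12\ell\big)^2.$$

By direct calculation and Lemma 2,

$$e^{-t^*/L}\sim(nL)^{-1/4},\qquad h_0(t^*)=\Theta(1/n).\tag{6}$$

In this subsection, let $K=\lfloor\log_2(n/L)\rfloor$ and $m=\lceil t^*/K\rceil$.

**Gauntlet Bracket**

- Set aside $(2^K-1)m$ players as reserves.
- Divide the others into $2^K$ groups of sizes as equal as possible. Each group plays an arbitrary bracket.
- The group winners enter a balanced bracket with $K$ rounds. After each game of this bracket, its winner occupies a slot and a *gauntlet* is played:
  - $m$ unused reserves in turn play the current holder of the slot, and the winner of each game takes the slot;
  - the final holder advances.
- Name the holder after the last gauntlet.

Since $m\sim L(\ln2)/4$, fewer than $n/5$ players are reserves. Each group has at most $2L+1$ members.

**Lemma 4.** *Let $Y_j$ be the value of the final holder of any specified slot in round $j$. Then $\sum_{j=1}^{K-1}E[Y_j]=O(L)$.*

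**Proof.** A player of value $v$ who must beat $r$ challenging reserves does so with probability at most $p(v)^r$. The slot can be reached by at most $2^j(2L+1)$ group players, each of whom must beat $mj$ reserves. For $0\le d<j$, it is also fed by $2^d$ gauntlets of round $j-d$. The members of each such gauntlet must beat $md,md+1,\ldots,md+m-1$ later reserves. Since $\sum_{r\ge0}p(v)^r\le v+2$,

$$E[Y_j]\le2^j(2L+1)E[Vp(V)^{mj}]+\sum_{d=0}^{j-1}2^dE[V(V+2)p(V)^{md}].$$

Using Lemma 2, $mK=O(L^2)$, and $m\ge t^*/K$, we get

$$E[Y_j]\le4+O(L^{5/2})\sum_{d=1}^je^{\psi(d)},\qquad\psi(d)=d\ln2-2\sqrt{t^*d/K}.$$

Put $x=\sqrt{d/K}$ and $D=2\sqrt{t^*}-K\ln2=\frac32\ell+O(1)$. Then

$$\psi(d)=-x(1-x)K\ln2-xD=-D-(1-x)(xK\ln2-D).$$

If $x<1/2$ and $d\ge1$, the first expression is at most $-\sqrt K/3$. If $x\ge1/2$, then $xK\ln2-D\ge K/4$ and $1-x\ge(K-d)/(2K)$, so the second is at most $-D-(K-d)/8$. Hence,

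$$\sum_{j=1}^{K-1}E[Y_j]\le4K+O(L^{5/2})\sum_{d=1}^{K-1}(K-d)e^{\psi(d)}=O(L)+O(L^{5/2}e^{-D})=O(L).\qquad□$$

**Proposition 2.** *The gauntlet bracket is correct with probability $\Omega((n\ln n)^{-1/4})$.*

**Proof.** Fix a group player $i$, and let $S$ be the total value of the opponents it would meet if it kept winning. These opponents are determined by games not involving $i$. The $mK$ reserves who would challenge it in gauntlets have a total value whose mean and variance both equal $mK\le t^*+K$. The other opponents are members of its group, one other group winner, and one slot holder from each of rounds $1,\ldots,K-1$. By Lemma 4, their total value has mean $O(L)$. The Markov and Chebyshev inequalities therefore give a constant $B$ such that $P(S\le t^*+BL)\ge0.9$.

All values other than $V_i$ are below $L$ with probability $(1-1/n)^{n-1}\ge1/e$. So both events occur with probability at least $1/4$. Independently, $V_i>L$ with probability $1/n$. Given all this, $i$ is the best player. Because $v/(v+w)\ge e^{-w/v}$, it wins the tournament with conditional probability at least $e^{-S/L}\ge e^{-B}e^{-t^*/L}$. Summing over at least $4n/5$ group players and using (6) completes the proof. □

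### 3.3. An Upper Bound for All Knockouts

The next result applies regardless of the number of games played.

**Proposition 3.** *Under any policy, the probability that the named player is both best and undefeated is $O((n\ln n)^{-1/4})$.*

**Proof.** By symmetry, the probability is $Q(A)$, where $A=H\cap\{N(\sigma)=0\}$. Given $\mathcal G$, run the policy as if the process of player 1 had no events. Let $\tau$ be the playing time of player 1 if this run ends with its being named, and let $\tau=\infty$ otherwise. Then $\tau$ is determined by $\mathcal G$, and $P_v(A)=e^{-\tau/v}$. By (2) and Lemma 1,

$$Q(A)=E_Q[e^{-\tau/V_1}],\qquad E_Q[h_0(\tau)]=R(A)\le3/n.\tag{7}$$

For $0\le t\le t^*$, let $\Delta=\sqrt{t^*}-\sqrt t$. Then $(t^*+1)/(t+1)\le(1+\Delta)^2$ and $\Delta\ge(t^*-t)/(1.2L)$. By Lemma 2, there are constants $c_1,c_2>0$ such that

$$\frac{h_0(t)}{h_0(t^*)}\ge c_1(1+\Delta)^{-1/2}e^{2\Delta}\ge c_2e^{1.8\Delta}\ge c_2e^{1.5(t^*-t)/L}.$$

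With $\tau'=\min(\tau,t^*)$, it follows from (6) and (7) that $E_Q[e^{1.5(t^*-\tau')/L}]=O(1)$.

Let $X=\max(V_1-L,0)$. By (3), $E_Q[e^{0.9X}]\le10$. Since $1/V_1\ge1/L-X/L^2$ and $t^*\le0.3L^2$,

$$e^{-\tau/V_1}\le e^{-\tau'/V_1}\le e^{-t^*/L}\,e^{(t^*-\tau')/L}\,e^{0.3X}.$$

Hölder's inequality with exponents $3/2$ and $3$ gives $Q(A)=O(e^{-t^*/L})$, and the result follows from (6). □

**Remark 1.** *Propositions 1 and 2 concern averages over the values. They imply that, for every large $n$ that is a power of 2, there are fixed values for which the randomly seeded gauntlet bracket is at least $n^{0.03}$ times as likely to be correct as the randomly seeded balanced bracket. So Maurer's optimality result fails by a power of $n$ for general values. This does not settle the conjecture of [3] that the balanced format is best, because the formats there choose the players of each round at random and cannot hold back reserves.*

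## 4. General Policies

### 4.1. A Winning Run Rule

The best player has value about $L$, so it loses one of $s$ games against fresh opponents with probability about $s/L$, provided that $s$ is much smaller than $L$. By Lemma 2, a random player wins all of them with probability roughly $e^{-2\sqrt s}$. A short winning run is therefore an effective screen. Similar run and failure rules were used for bandits with infinitely many arms by Berry et al. [12], and keeping the winner in play is a familiar device for dueling bandits [13].

Fix $k\ge1$. Let $s$ be an integer with $k<s\le\ell^2$, and let $s'=\lceil\ell^3\rceil$.

**Winning Run Rule (WRR)**

- Initialization: divide the players into blocks of size between $\sqrt n$ and $2\sqrt n$. Designate some blocks, containing between $3n/L$ and $4n/L$ players in all, as *short*.
- Stage 1: each short block plays $k-1$ passes, and every other block plays $k$ passes.
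  - In a pass, the block lines up in a new random order, and the first player takes the table.
  - Each later player plays the occupant of the table, and the loser leaves.
  - A player with $s$ wins in the pass also leaves, and the next player takes the empty table without a game.
  - A player *qualifies* if its wins over all passes total at least $s$.
- Stage 2: each qualifier is tested against opponents drawn at random, with replacement, from the rest of its block. Its test ends at $k+1$ losses or $s'$ wins. In the latter case, it becomes a *finalist*.
- Stage 3: the finalists play a knockout in which each match is decided by a majority of $G$ games, where $G$ is the least odd integer exceeding $L^{2k+6}$. Name the winner, or an arbitrary player if there are no finalists.

The games saved in the short blocks pay for Stages 2 and 3. When $k=1$, their members do not play in Stage 1 and cannot qualify.

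For the analysis, draw each player's $s'+k$ potential Stage 2 opponents in advance, and generate the result of every potential game in advance. Call a player *regular* if it has $s$ predecessors and $s$ followers in each of its passes, and all of these, together with its Stage 2 opponents, are distinct. Regularity is independent of the values. It fails with probability $O(\ell^6/\sqrt n)$, which is negligible.

Let $b(s)=(k+1)e^2s^kh_1(s-k)$. By Lemma 2,

$$b(s)=e^{-(2+o(1))\sqrt s}\quad\text{as }s\to\infty.\tag{8}$$

**Lemma 5.** *Except with negligible probability, WRR uses at most $(k+b(s)-2/L)n$ games.*

**Proof.** Stage 1 always uses at most $kn-3n/L$ games.

Consider a regular player with value $v$. Its potential games against its followers and its Stage 2 opponents are independent trials with success probability $p(v)$. In each pass, at most one of its wins is against a predecessor. So, to qualify, its initial runs of wins against followers must total at least $s-k$. A union bound over the ways of dividing $s-k$ among the passes shows that this event has probability at most $s^kp(v)^{s-k}$. The event is independent of the Stage 2 test, whose mean length is at most $(k+1)(v+2)$. By Lemma 2, the expected number of Stage 2 games per player is at most $b(s)$ plus a negligible term.

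The blocks are independent, and each plays at most $2\sqrt n(s'+k)$ games in Stage 2. The total therefore has variance $O(n^{3/2}\ell^6)$. By Chebyshev's inequality, it exceeds $b(s)n+n/(2L)$ with negligible probability.

A regular player becomes a finalist with probability at most $(s'+k)^ke^2h_0(s')=\exp(-(2+o(1))\ell^{3/2})$, which is negligible. By Markov's inequality, Stage 3 uses more than $n/(2L)$ games with negligible probability. □

**Lemma 6.** *The error probability of WRR is at most*

$$\Big(1+O\Big(\frac{\ln s}s\Big)+o(1)\Big)\frac{s^k}{k!\,L^k}.$$

**Proof.** Condition on the identity and value $v$ of the best player. At negligible cost, assume that it is regular and that $|v-L|\le\sqrt L$. The other values are independent exponentials conditioned to be below $v$.

Suppose that it plays $q$ passes and fails to qualify. Then it loses in each pass. Put $r_j=r$ if it loses pass $j$ to its $r$th follower, and $r_j=0$ if it loses to the occupant it meets on arrival. It has at least $r_j-1$ wins in pass $j$, so $\sum_jr_j\le s+k$.

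For $1\le r\le s$, let $w_{j,r}$ be the value of its $r$th follower in pass $j$. Let $w_{j,0}$ be the largest value among its $s$ predecessors, who include the occupant if there is one. Given all values and orders, the passes are independent, so a specified $(r_1,\ldots,r_q)$ has probability at most $\prod_j(w_{j,r_j}/v)$. By regularity, the factors are independent. Also, $E[w_{j,r}]\le1$ for $r\ge1$, and $E[w_{j,0}]\le1+\ln s$. Summing according to the number $z$ of zero entries bounds the probability of not qualifying by

$$v^{-q}\sum_{z=0}^q\binom qz(1+\ln s)^z\binom{s+k}{q-z}=\Big(1+O\Big(\frac{\ln s}s\Big)\Big)\frac{s^q}{q!\,v^q}.$$

The case $q=k$ gives the stated term. The case $q=k-1$ has probability at most $4/L$, and so contributes $O(s^{k-1}L^{-k})$.

In Stage 2, the best player has $k+1$ losses with probability at most $((s'+k)/v)^{k+1}=o(L^{-k})$.

Finally, the gap between the two largest values is, unconditionally, exponential with mean 1. It is thus at least $L^{-k-1}$ except with probability at most $L^{-k-1}$. In that case, the best player wins each game with probability at least $1/2+L^{-k-2}/8$. By Hoeffding's inequality, it loses some Stage 3 match with probability at most $ne^{-L^2/32}$, which is negligible. □

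If $T\ge(k+b(s)-2/L)n$, we may halt WRR after $T$ games at a negligible cost in error. The bound of Lemma 6 then applies to $\delta^*(n,T)$.

### 4.2. Lower Bounds

Consider a symmetric policy with error probability $\delta$. We first show that a small error forces most players to lose several times.

**Lemma 7.** *Fix $j\ge0$. For $0<\theta<1$, up to a negligible additive term,*

$$R(N(\sigma)\le j)\le\theta+\delta(2L)^j\int_\theta^\infty u^{-j}e^{-u}\,du.$$

**Proof.** Let $A=\{N(\sigma)\le j\}\cap H^c$, so that $Q(A)\le\delta$. For $u\le L/2\le v\le2L$, Equation (1) gives $P_u(A)\le(2L/u)^jP_v(A)$. Hence, for $u\le L/2$,

$$E_Q[P_u(A)]\le(2L/u)^j\delta+Q(V_1\notin[L/2,2L]).$$

Insert this in (2). The ranges $u<\theta$ and $u>L/2$ contribute at most $\theta$ and $n^{-1/2}$. Adding $R(H)\le3/n$ gives the result. □

We next show that a policy which rarely lets an ordinary player lose more than $k$ times must usually reject the best player after $k$ early losses.

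**Lemma 8.** *Fix $k\ge1$. Uniformly in $1\le s\le\ell^2$,*

$$\delta L^k\ge(1-o(1))\frac{s^k}{k!}-O\big(s^{(k+1)/2}e^{2\sqrt s}\big)\,R(N(\sigma)>k).$$

**Proof.** The event $\{N(s)=k\}$ is contained in the union of $H^c$, $\{N(s+1)>k\}$, and the two events

$$A_1=H\cap\{\sigma\le s+1\},\qquad A_2=\{N(s)=N(s+1)=k,\ \sigma>s+1\}.$$

By (3),

$$Q(N(s)=k)=(1+o(1))\frac{s^k}{k!\,L^k},\qquad Q(N(s+1)>k)=O\big((s/L)^{k+1}\big).$$

Both $A_1$ and $A_2$ belong to $\mathcal F_{s+1}$. For $u\in[\sqrt s,\sqrt s+1]$ and $v\ge L/2$, Equation (1) gives

$$P_v(A_1)\le e^{\sqrt s+1}P_u(A_1),\qquad P_v(A_2)\le(2u/L)^ke^{\sqrt s+1}P_u(A_2).$$

Under $P_u$, the process $I\{N(t)>k\}-\frac1u\int_0^tI\{N(r)=k\}\,dr$ is a martingale. Optional stopping at $\min(\sigma,t)$, followed by monotone convergence, yields

$$P_u(N(\sigma)>k)=\frac1uE_u\Big[\int_0^\sigma I\{N(r)=k\}\,dr\Big]\ge\frac1uP_u(A_2).$$

Now average over $u\in[\sqrt s,\sqrt s+1]$ with weight $e^{-u}$, whose total mass is $(1-e^{-1})e^{-\sqrt s}$. By (2) and (3), up to negligible terms,

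$$Q(A_1)\le O(e^{2\sqrt s})R(H),\qquad Q(A_2)\le O\big(L^{-k}s^{(k+1)/2}e^{2\sqrt s}\big)R(N(\sigma)>k).$$

The first bound is negligible, because $e^{2\sqrt s}\le L^2$ and $R(H)\le3/n$. Since $Q(H^c)=\delta$, the result follows. □

### 4.3. The Optimal Error Probability

For $0<x<1$, let

$$F_k(x)=\frac1{k!}\Big(\frac{\ln^2(1/x)}{4\ln n}\Big)^k.$$

**Proposition 4.** *Fix $k\ge1$ and put $\kappa=\max(1,k-1)$. If $\eta=\eta_n\to0$ and $\eta\ge-1/L$, then*

$$(1-o(1))\,F_k\big(\max(\eta,L^{-1/\kappa})\big)\le\delta^*\big(n,(k+\eta)n\big)\le(1+o(1))\,F_k\big(\max(\eta,L^{-1})\big).$$

**Proof.** Fix $\epsilon\in(0,1)$. For the upper bound, put $x=\max(\eta,1/L)$ and use WRR with $s=\lceil(1+\epsilon)\ln^2(1/x)/4\rceil$. By (8), $b(s)\le x\le\eta+2/L$ for large $n$. Lemmas 5 and 6 then bound the error by $((1+\epsilon)^k+o(1))F_k(x)$.

For the lower bound, take an optimal symmetric policy. By the upper bound, its error is at most $L^{-k+o(1)}$. Apply Lemma 7 with $j=k-1$ and $\theta=L^{-1/\kappa}$. The integral there is at most $1$ if $k=1$, at most $1+\ell$ if $k=2$, and at most $\theta^{-(k-2)}$ if $k\ge3$. In each case,

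$$R(N(\sigma)<k)\le L^{-1/\kappa+o(1)}.$$

By Lemma 1,

$$k-kR(N(\sigma)<k)+R(N(\sigma)>k)\le E_R[\min(N(\sigma),k+1)]\le k+\eta+O(1/n).$$

With $y=\max(\eta,L^{-1/\kappa})$, it follows that $R(N(\sigma)>k)\le y^{1-o(1)}$.

Now apply Lemma 8 with $s=(1-\epsilon)\ln^2(1/y)/4$. Since $e^{2\sqrt s}=y^{-\sqrt{1-\epsilon}}$, the subtracted term tends to zero. So the error is at least $((1-\epsilon)^k-o(1))F_k(y)$. Letting $\epsilon\to0$ completes the proof. □

The two bounds agree when $k\le2$, and for every $k$ when $\eta\ge L^{-1/\kappa}$. Taking $\eta=-1/n$ and $\eta=0$ answers our question.

**Corollary 1.** *As $n\to\infty$,*

$$\delta^*(n,n-1)\sim\frac{(\ln\ln n)^2}{4\ln n},\qquad\delta^*(n,2n)\sim\frac{(\ln\ln n)^4}{32(\ln n)^2}.$$

*For every fixed $k\ge1$, $\delta^*(n,kn)=\Theta\big((\ln\ln n)^{2k}/(\ln n)^k\big)$.*

**Proposition 5.** *If $0<\alpha<1$, then $\delta^*(n,\alpha n)\to1-\alpha$. If $k<\alpha<k+1$ for an integer $k\ge1$, then $\delta^*(n,\alpha n)=\Theta((\ln n)^{-k})$.*

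**Proof.** Let $k=\lfloor\alpha\rfloor$. By Lemma 1,

$$R(N(\sigma)\le k)\ge1-\frac\alpha{k+1}-o(1).$$

If $k=0$, Lemma 7 with $j=0$ and $\theta\to0$ gives $\delta\ge1-\alpha-o(1)$. Applying Corollary 1 to $\lfloor\alpha n\rfloor$ of the players attains this bound.

If $k\ge1$, Lemma 7 with $j=k$ and $\theta=\frac12(1-\frac\alpha{k+1})$ gives $\delta=\Omega(L^{-k})$. For the upper bound, use WRR with a fixed $s$ for which $b(s)\le\alpha-k$. □

The staircase also appears when, as in [1], cost is measured by the expected number of games.

**Corollary 2.** *Let $a>0$ not be an integer. Among policies whose prior-averaged error is at most $(\ln n)^{-a}$, the least expected number of games is $(\lceil a\rceil+o(1))n$.*

**Proof.** Let $k=\lceil a\rceil$. By Corollary 1, $kn$ games suffice. Conversely, Lemma 7 does not assume a bound on the number of games. Taking $j=k-1<a$ and $\theta$ arbitrarily small shows that $R(N(\sigma)<k)\to0$. For any event $A$ and any $\theta>0$, splitting according to whether $U<\theta$ gives $P(A)\le\theta+R(A)/\theta$. Hence $P(N(\sigma)<k)\to0$, and the expected number of games is $nE[N(\sigma)]\ge(k-o(1))n$. □

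Finally, we compare WRR with the Thompson sampling rule of [1], which selects each pair with its posterior probability of being the top two.

**Proposition 6.** *Fix $\alpha>0$. After at most $\alpha n$ games of the Thompson sampling rule, any choice of player is wrong with probability at least $\frac12e^{-14\alpha}-o(1)$.*

**Proof.** We may assume that $\lfloor\alpha n\rfloor$ games are played. Consider the modified rule in which each selection is conditioned to exclude player 1. Let $q_t$ be the posterior probability, before game $t$, that player 1 is in the top two. Under $Q$, the probability that the original rule never selects player 1 equals $E_Q[\prod_t(1-q_t)]$, computed for the modified rule.

For that rule, $q_t$ is determined by $\mathcal G$ and is a conditional expectation of $e^{-M'}$, where $M'$ is the second largest of $V_2,\ldots,V_n$. Hence $E[q_t^2]\le E[e^{-2M'}]\le6/n^2$. Since $E[U^2]\le2$, the Cauchy–Schwarz inequality gives $E_Q[q_t]\le\sqrt{12}/n$ and $Q(\max_tq_t>1/2)=O(n^{-1/2})$.

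With $Q$-probability at least $1/2-o(1)$, we therefore have $\sum_tq_t\le7\alpha$ and all $q_t\le1/2$. On this event, $\prod_t(1-q_t)\ge e^{-14\alpha}$. The event that player 1 is named without playing belongs to $\mathcal G$, so its $Q$-probability is at most $R(H)\le3/n$. □

## 5. Conclusions

We have determined how well $n-1$ games can identify the best of $n$ players with exponential values. The usual bracket is not the best knockout, since inserting gauntlets of fresh players improves its success probability by a power of $n$. Even so, the success probability of every knockout tends to zero. A policy that ignores a vanishing fraction of the players, and spends the saved games on those with winning runs, succeeds with probability tending to one. Its error is asymptotically the smallest possible, whereas the error of the Thompson sampling rule stays bounded away from zero for every linear budget.

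Our error probabilities are averaged over the prior, which is a weaker requirement than the posterior guarantee imposed in [1]. The results are also asymptotic and involve slowly varying terms, so we make no claim about small fields of players. We have found the order of $\delta^*(n,\alpha n)$ for every $\alpha$, but its leading constant remains open for integers $\alpha\ge3$ and for nonintegers $\alpha>1$.
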